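# Community Detection on Hypergraphs: Exact Thresholds for Interactions of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypergraph stochastic block model of Ruggeri, Lonardi and De Bacco describes communities in systems whose interactions have many sizes. Its detectability threshold was predicted by a stability argument, and spectral algorithms are now known to succeed above a Kesten–Stigum bound. Here we prove that this bound is the exact information-theoretic threshold for two communities, for three assortative communities at every degree, and for four assortative communities at effective degree at least five. The hyperedge sizes may range up to the number of nodes, and the critical point is included. For four disassortative communities the opposite holds: any positive density of hyperedges larger than pairs allows detection strictly below the bound. The exact threshold differs from the original prediction. Under the standard normalization, all higher-order interactions together raise the signal-to-noise ratio by less than 16%.

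## 1. Introduction

Communities planted in a sparse network can be found only if they are strong enough. For the stochastic block model on graphs, Decelle *et al.* [1] predicted that efficient detection begins at the Kesten–Stigum (KS) bound. With two communities this is the exact threshold for all estimators [2, 3]. Building on Sly [4], Mossel, Sly and Sohn [5] proved the same for three and four communities at large degree, whether assortative or not. Two recent preprints remove the degree restriction in the underlying tree problem, for three states [6] and, with computer assistance, for four assortative states [7].

On hypergraphs, the algorithmic side is well understood. Spectral methods reach the KS bound in uniform models [8, 9]. Fernandez, Stephan and Zhu [10] extended this to non-uniform models, confirming the positive part of a conjecture of Chodrow *et al.* [11]. The matching impossibility theorems we know of [12–14] treat two communities and one hyperedge size, in a model that favors only monochromatic hyperedges. There, large hyperedges can make the KS bound fail on the associated hypertree [12].

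Ruggeri, Lonardi and De Bacco [15] introduced a different model, HySBM, in which the probability of a hyperedge is a sum of pairwise affinities. They derived a detectability criterion from the stability of message passing, by a heuristic argument later adapted by Li *et al.* [16].

In this work we determine the threshold of HySBM rigorously for up to four symmetric communities, with any mixture of hyperedge sizes, in the ranges given in Theorem 1. We also show that hyperedges destroy the sharpness of the KS bound for four disassortative communities (Theorem 2). At large degree, the two results decide for every number of communities whether the bound is exact.

The main step is an inequality which says that assortative hyperedges are no more informative than a combination of noiseless edges and Gaussian observations. Up to the threshold, the noiseless edges form finite clusters, and the problem reduces to one scalar channel. No computer assistance is needed, also in the special case of graphs.

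Several of our tools have earlier sources. Comparison with percolation alone is the method of Polyanskiy and Wu [17]. Pinning and interpolation for sparse inference follow [18, 19], Lemma 2 is a variant of the concentration theorem of Barbier and Panchenko [20], and the maximum principle comes from the Hamilton–Jacobi approach [21]. Expansions around the KS point appear in [4, 22].

## 2. The hypergraph stochastic block model

Each of $N$ nodes receives an independent uniform label $t_i\in[K]$. Given the labels, each set $e$ with $2\le |e|\le D$ is a hyperedge independently, with probability
$$\frac{1}{N\kappa_{|e|}}\sum_{i<j\in e}c_{t_it_j}.$$
We study the benchmark of [15], where $c_{aa}=c_{\rm in}$ and $c_{ab}=c_{\rm out}$ for $a\ne b$. Put
$$k=K-1,\qquad c=\frac{c_{\rm in}+kc_{\rm out}}K,\qquad \lambda=\frac{c_{\rm in}-c_{\rm out}}{Kc}\in\Big[-\frac1k,1\Big],$$
$$M_d=\binom d2,\qquad g_d=\frac1{\kappa_d}\binom{N-2}{d-2},\qquad \theta_d=\frac\lambda{M_d}.$$
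The model is assortative when $\lambda>0$.

We assume sparsity: the $g_d\ge0$ do not depend on $N$, $0<\sum_d g_d<\infty$, and the hyperedge probabilities are uniformly $O(1/N)$. Absent sizes have $g_d=0$. The maximum size $D\le N$ may be fixed or tend to infinity. The *standard normalization* of [15] is $g_d=1/M_d$ for $d\le D$.

Define the effective degree and the signal-to-noise ratio by
$$c_{\rm eff}=c\sum_d\frac{g_d}{M_d},\qquad s=c_{\rm eff}\lambda^2=\sum_d s_d,\qquad s_d=cg_dM_d\theta_d^2 .$$
The KS bound is $s=1$.

The overlap of a possibly randomized estimator $\hat t$ is
$$\mathrm{ov}=\max_{\pi\in S_K}\frac1N\#\{i:t_i=\pi(\hat t_i)\}-\frac1K\ \ge 0 .$$
Communities are *detectable* if some estimator has $\liminf_N\mathbb E\,\mathrm{ov}>0$. They are *undetectable* if $\mathbb E\,\mathrm{ov}\to0$ for every estimator.

We encode labels by vectors $v_1,\dots,v_K\in\mathbb R^k$ with $v_a\cdot v_b=K\delta_{ab}-1$, and set $\sigma_i=v_{t_i}$. A set $e$ of size $d$ is then a hyperedge with probability
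$$cg_d\,\frac{N-1}2\binom Nd^{-1}\psi_d(\sigma_e),\qquad \psi_d(\sigma_e)=1+\theta_d\sum_{i<j\in e}\sigma_i\cdot\sigma_j .$$
Call a law on the simplex $\mathrm{conv}\{v_a\}$ *symmetric* if it is invariant under permutations of the vertices. Such a law satisfies $\mathbb Ex=0$ and $\mathbb Exx^{\top}=pI$, where $p=\mathbb E|x|^2/k\in[0,1]$.

## 3. Inference and comparison of models

### 3.1 Factor graph representation

A *layer* has a size $d$, a weight $\psi=1+\theta\sum_{i<j}\sigma_i\cdot\sigma_j$ with values in $[0,K]$, and an intensity $m$. For every $d$-set it provides an independent count
$$A_e\sim\mathrm{Poi}(r\psi(\sigma_e)),\qquad r=m\frac{N-1}2\binom Nd^{-1}.$$
For $d=2$, the intensity is the mean degree. The *Poisson HySBM* consists of the layers $\psi_d$ with intensities $cg_d$.

We allow two kinds of side information. A *field* $h\ge0$ reveals $Y_i=\sqrt h\,\sigma_i+G_i$, with independent standard Gaussian vectors $G_i$. A *pin* reveals the label of an independent uniform node.

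With $\ell$ pins, define the normalized log-evidence $\mathcal D_\ell=\frac2{kN}\mathbb E\log Z$, where
$$Z=\mathbb E_\tau\prod_{\text{layers}}\prod_e\psi(\tau_e)^{A_e}e^{-r(\psi(\tau_e)-1)}\prod_ie^{\sqrt h\,Y_i\cdot\tau_i-hk/2}$$
and $\tau$ is uniform among the labelings that agree with the pins. Thus $\mathbb E\log Z\ge0$ is the Kullback–Leibler divergence of the data from pure noise, given the pins.

Write $\langle\cdot\rangle$ for posterior averages over $\tau$, and put $x_i=\langle\tau_i\rangle$ and $\Lambda(z)=z\log z-z+1$. Differentiating the Poisson law, and using the I-MMSE identity [23], gives
$$\partial_m\mathcal D_\ell=\frac{N-1}{kN}\,\mathbb E\Lambda(\langle\psi(\tau_e)\rangle),\qquad \partial_h\mathcal D_\ell=p_\ell:=\frac1k\mathbb E|x_i|^2, \tag{1}$$
with $e$ and $i$ uniform. Additional data can only increase $p_\ell$, so $\mathcal D_\ell$ is convex in $h$. The mutual information between pins and data is at most $\ell\log K$, so
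$$0\le\mathcal D_\ell-\mathcal D_0\le \frac{2\ell\log K}{kN}. \tag{2}$$

**Lemma 1.** *(a) If the Poisson HySBM has $\limsup_N\mathcal D_0(h)=o(h)$ as $h\to0$, communities in HySBM are undetectable.*

*(b) If finitely many of its layers give $\liminf_N\mathcal D_0(0)>0$, they are detectable.*

The next lemma lets us treat posterior marginals as independent draws from one symmetric law. We write $\mathrm{av}_\ell$ for the average over $1\le\ell\le N^{3/4}$.

**Lemma 2.** *Fix finitely many layers with strictly positive weights. Let $\nu_\ell$ be the law of $x_i$ with $\ell$ pins, which is symmetric. For each layer, uniformly over bounded intensities and fields,*
$$\mathrm{av}_\ell\Big|\mathbb E\Lambda(\langle\psi(\tau_e)\rangle)-\int\Lambda(\psi)\,d\nu_\ell^{\otimes d}\Big|\to0 .$$

The proofs are in Appendices A and B.1.

Weights that vanish somewhere are handled by *softening*, that is, replacing $\psi$ by $(1-\epsilon)\psi+\epsilon$. Since $\Lambda$ is uniformly continuous on $[0,K]$, this changes every expectation of $\Lambda$ by $o_\epsilon(1)$. Moving intensity from one layer to the other and using (1), it also changes $\mathcal D_\ell$ by $o_\epsilon(1)$, uniformly in $N$.

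### 3.2 Comparison with a forest

Take $m\le1$ and $\beta\in[-1/k,1]$. Let $\mathcal T$ be a Galton–Watson tree with $\mathrm{Poi}(m)$ offspring, which is finite almost surely. Broadcast a uniform root label along it with transition probabilities $(1+\beta v_a\cdot v_b)/K$, and observe a field $h$ at every node. Put
$$P(h)=\frac1k\,\mathbb E\big|\mathbb E[\sigma_{\rm root}\mid\mathcal T,Y]\big|^2 .$$

**Proposition 1.** *Consider finitely many layers of the Poisson HySBM. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$, and let $\Xi(p)=\int_0^p\xi$. Suppose that for independent $x_1,x_2,\dots$ with any common symmetric law,*
$$\sum_dcg_d\,\mathbb E\Lambda(\psi_d(x_1,\dots,x_d))\le m\,\mathbb E\Lambda(1+\beta x_1\cdot x_2)+k\,\Xi(p), \tag{3}$$
*and that*
$$\xi(P(h))+P(h)^5/8\le h\qquad\text{for all }h\ge0. \tag{4}$$
*Then $\limsup_N\mathcal D_0(h)\le2h^{6/5}$.*

The proof is in Appendix B.2.

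## 4. Phase transition

### 4.1 Detectability bounds

**Theorem 1.** *Communities are detectable whenever $s>1$. They are undetectable whenever $s\le1$, in each of the following cases:*

1. *$K=2$;*
2. *$K=3$ and $\lambda\ge-\lambda_0$, where $\lambda_0>0$ is an absolute constant;*
3. *$K=4$ and $0\le\lambda\le0.45$;*
4. *$K=4$, $\lambda\ge0$ and $g_3=g_4=g_5=0$.*

*In these cases, detection is therefore possible if and only if*
$$|c_{\rm in}-c_{\rm out}|>K\sqrt c\,\Big(\sum_d g_d/M_d\Big)^{-1/2}.$$

Case 3 covers every assortative model with $K=4$ and $c_{\rm eff}\ge5$, because $s\le1$ then forces $\lambda\le1/\sqrt5<0.45$.

The contribution of Theorem 1 is the impossibility statement for $K=3,4$. The case $K=2$ follows from a standard second moment argument [2, 24]. For $s>1$, a polynomial-time algorithm for exactly balanced communities is given in [10], and we include a short proof of detectability for independent labels.

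**Theorem 2.** *Fix $K$, $\lambda$ and $(g_d)$, and suppose that either*

- *$K=4$, $\lambda<0$ and $g_d>0$ for some $d\ge3$, or*
- *$K\ge5$ and $0\neq\lambda\le\lambda_1(K)$, where $\lambda_1(K)>0$ depends only on $K$.*

*Then there is $\delta>0$ such that communities are detectable whenever $s>1-\delta$.*

On the KS bound, small $|\lambda|$ means large effective degree. In that regime the two theorems are complementary.

**Corollary.** *Let $g_d>0$ for some $d\ge3$, and let $|\lambda|>0$ be smaller than a constant depending only on $K$. As $c$ varies, the detectability transition occurs at $s=1$ if and only if $K\le3$, or $K=4$ and $\lambda>0$.*

### 4.2 Phase transition in assortative hypergraphs

We verify the hypotheses of Proposition 1 with $\beta=1$, using two lemmas. For independent $x_j$ with a common symmetric law, write
$$X=x_1\cdot x_2,\qquad \mathcal E_d=\frac{\mathbb E\Lambda(\psi_d(x_1,\dots,x_d))}{M_d\theta_d^2}.$$
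The left side of (3) equals $\sum_ds_d\mathcal E_d$.

**Lemma 3.** *Let $\lambda>0$ and $K\in\{3,4\}$. If $K=4$ and $d\in\{3,4,5\}$, assume $\lambda\le0.45$. Then*
$$\mathcal E_d\le\theta_d\,\mathbb E\Lambda(1+X)+(1-\theta_d)\frac k2p^2+\Gamma(p),$$
*where $\Gamma=p^3/3+p^4/6$ for $K=3$ and $\Gamma=p^4/4$ for $K=4$.*

**Lemma 4.** *For $\beta=1$ and $m\le1$, the function $P=P(h)$ satisfies*
$$h+mP\ge-\log(1-P)\quad(K=3),\qquad h+mP\ge\operatorname{artanh}P\quad(K=4).$$

The lemmas are proved in Appendices C and D.

*Proof of Theorem 1 for $K\in\{3,4\}$, $\lambda\ge0$ and $s\le1$.* The case $\lambda=0$ is trivial. Keep the layers of size at most $L$, and set $m=\sum_{d\le L}s_d\theta_d\le1$. Multiplying Lemma 3 by $s_d$ and summing gives (3), with
$$\xi(p)=(1-m)p+\frac{p^2}2+\frac{p^3}3\quad(K=3),\qquad \xi(p)=(1-m)p+\frac{p^3}3\quad(K=4).$$
Lemma 4 and the Taylor series of $-\log(1-P)$ and $\operatorname{artanh}P$ give (4).

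Now restore the larger sizes. Jensen's inequality and $\Lambda(z)\le(z-1)^2$ give $\mathbb E\Lambda(\langle\psi_d\rangle)\le kM_d\theta_d^2$. By (1) and Proposition 1, the full model satisfies
$$\limsup_N\mathcal D_0(h)\le2h^{6/5}+\sum_{d>L}s_d. \tag{5}$$
Let $L\to\infty$ and apply Lemma 1(a). ∎

The remaining parts of Theorem 1, and Theorem 2, are proved in Appendix E.

### 4.3 The impact of higher-order interactions on detectability

The criterion of [15] has, in place of $c_{\rm eff}$, the quantity
$$d_0(F-1)\exp\big(-2\,\mathbb E\log M_{|f|}\big). \tag{6}$$
Here $d_0$ is the mean degree, $f$ is a random hyperedge and $F=\mathbb E|f|$. The two quantities agree on uniform hypergraphs.

Under the standard normalization, (6) grows like $c\log^2D$, whereas
$$c_{\rm eff}=c\sum_{d=2}^DM_d^{-2}\le4\Big(\frac{\pi^2}3-3\Big)c<1.16\,c .$$
For large $D$, criterion (6) therefore predicts detection where Theorem 1 excludes it. For $D=3$ it errs in the other direction, giving $15c/(8\sqrt3)<10c/9=c_{\rm eff}$.

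Theorem 1 covers the parameters simulated in [15], namely $K=4$, $c=10$ and $D=50$. As $N\to\infty$, the assortative transition is at $c_{\rm out}/c_{\rm in}\approx0.375$, while (6) gives about $0.41$.

Hyperedges also have a qualitative effect. Triangles inside a hyperedge contribute a term $-\theta_d(d-2)kp^3/3$ to $\mathcal E_d$, as in (7) below. For $K=4$ the scalar Gaussian channel has no term of this order, so the sign of $\lambda$ becomes decisive. On graphs of large degree, by contrast, the KS bound is exact for both signs [5].

## 5. Conclusion

We located the detectability transition of HySBM for up to four communities and hyperedges of any size. We also showed that higher-order interactions can push the transition strictly below the KS bound.

The theorems do not cover three ranges: $K=3$ with $\lambda<-\lambda_0$; $K=4$ with $\lambda>0.45$ when sizes 3, 4 or 5 occur; and $K\ge5$ with $\lambda>\lambda_1(K)$. We have not computed $\lambda_0$ or $\lambda_1$. Unequal communities and general affinity matrices are also left open.

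## Appendix A. Log-evidence and detectability

We prove Lemma 1. The squared Hellinger distance between $\mathrm{Be}(y)$ and $\mathrm{Be}(1-e^{-y})$ is $O(y^3)$. The hyperedge probabilities are $O(1/N)$ and sum to $O(N)$. Hence, jointly with the labels, HySBM is within total variation $o(1)$ of the support $\{e:A_e>0\}$ of the Poisson model. Below, $i$ and $j$ are independent uniform nodes.

**(a)** Convexity and (2) give $p_1(0)\le(\mathcal D_0(h)+o(1))/h$ for every $h>0$, so $p_1(0)\to0$. Conditioning on $\sigma_j$ shows that, without side information,
$$\mathbb E|\langle\tau_i\cdot\tau_j\rangle|\le k\sqrt{p_1(0)}\to0 .$$
For any estimator, put $S_b=N^{-1}\sum_i\mathbf 1\{\hat t_i=b\}\sigma_i$. Then $\mathbb E|S_b|^2\le\mathbb E|\langle\tau_i\cdot\tau_j\rangle|\to0$. The claim follows because $\mathrm{ov}=\max_\pi K^{-1}\sum_bv_{\pi(b)}\cdot S_b$.

**(b)** Raise the intensities from zero. We have
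$$\mathbb E\Lambda(\langle\psi_d\rangle)\le\mathbb E(\langle\psi_d\rangle-1)^2\le\mathbb E\langle\tau_i\cdot\tau_j\rangle^2,$$
and the last quantity increases with the intensities. By (1), it is bounded away from zero at full intensity.

Let $\hat t$ be a posterior sample, and set $Q_{ab}=\frac KN\#\{i:t_i=a,\hat t_i=b\}$. Both labelings are marginally uniform, so $Q$ is doubly stochastic up to $o(1)$ in probability. Expanding the inner products gives
$$\mathbb E\langle\tau_i\cdot\tau_j\rangle^2=\mathbb E\|Q\|_F^2-1+o(1).$$
Birkhoff's theorem gives $\|Q\|_F^2\le\max_\pi\sum_bQ_{\pi(b)b}+o(1)=1+K\,\mathrm{ov}+o(1)$. Thus $\liminf\mathbb E\,\mathrm{ov}>0$ in the Poisson model.

If only the support is known, give each hyperedge an independent $\mathrm{Poi}(Kr)$ multiplicity conditioned to be positive, and apply the same estimator. Given labels and support, the true multiplicities have density at most $\prod_{e:A_e>0}e^{Kr}$ with respect to the simulated ones. This product is $O(1)$ with probability tending to one. Since $\mathrm{ov}\ge0$, the expected overlap stays bounded away from zero. ∎

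## Appendix B. Comparison derivations

### B.1 Proof of Lemma 2

Let $n=\lfloor N^{2/3}\rfloor$ and $\delta_\ell=k(p_{\ell+n}-p_\ell)$. Since $p_\ell$ is increasing and bounded, $\mathrm{av}_\ell\,\delta_\ell=O(N^{-1/12})$. By orthogonality of martingale increments, observing any randomized function of $n$ further pins moves $x_i$ by at most $\delta_\ell$ in mean square.

*Factorization.* Reveal the labels of $d$ random nodes one at a time. By the preceding remark, their joint posterior is within expected total variation $O(\sqrt{\delta_\ell})$ of the product of its marginals. Writing $\hat\nu=N^{-1}\sum_i\delta_{x_i}$, we may therefore replace $\mathbb E\Lambda(\langle\psi\rangle)$ by $\mathbb E\int\Lambda(\psi)\,d\hat\nu^{\otimes d}$.

*Concentration.* Fix $u\in\mathbb R^k$ with $|u\cdot v_a|\le1/6$ for all $a$. At $n$ independent uniform nodes $i$, observe a bit with law $\mathrm{Be}(1/3+u\cdot\sigma_i)$. Let $Z_j$ be $Z$ with the likelihoods of the first $j$ bits included. Put $f_u(x)=H(1/3+u\cdot x)$, where $H$ is the binary entropy.

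The increment $\log Z_j-\log Z_{j+1}$ is bounded. Its conditional mean is the average of $f_u$ over the current marginals. Hence
$$\mathbb E\Big|\frac{\log Z_0-\log Z_n}n-\int f_u\,d\hat\nu\Big|=O\big(n^{-1/2}+\sqrt{\delta_\ell}\big).$$

Next, $\operatorname{Var}\log Z_j=O(N)$. To see this, generate each layer by thinning a Poisson process of rate $Kr$ per set. All weights lie between positive constants, so adding a point changes $\log Z_j$ by $O(1)$. Now resample one label, one $G_i$, one pin location, or the location and noise of one bit. The change is at most a constant times the sum, over the at most two nodes involved, of $1+|G_i|$ (old and new values) and the numbers of incident points and bits. These sums have bounded second moments, so the Efron–Stein and Poisson Poincaré inequalities give the claim.

Since $\sqrt N/n\to0$, we obtain
$$\mathrm{av}_\ell\,\mathbb E\Big|\int f\,d\hat\nu-\int f\,d\nu_\ell\Big|\to0$$
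for $f=f_u$. The continuous functions with this property form a closed linear space. It contains all $u$-derivatives of $f_u$ at $u=0$. No derivative of $H$ vanishes at $1/3$, so the space contains all monomials, and hence all continuous functions. Approximating $\Lambda(\psi)$ uniformly by polynomials completes the proof. ∎

### B.2 Proof of Proposition 1

*The reference model.* Consider only the pair layer $1+\beta\sigma_i\cdot\sigma_j$, of intensity $m$, with a field $h$. We claim that
$$\limsup_N\mathcal D_0\le\int_0^hP .$$
Let $V(\tau)=\frac{m\beta}N\sum_{i<j}\tau_i\cdot\tau_j$ and $Z'=Z\langle e^V\rangle$. Jensen's inequality and $\mathbb E\langle V\rangle=\mathbb EV(\sigma)=0$ give $\mathbb E\log Z\le\mathbb E\log Z'$.

The quantity $Z'$ is a product of factors $Z'_C$ over the connected components of the observed graph. So $N^{-1}\mathbb E\log Z'=\mathbb E[|C|^{-1}\log Z'_C]$, where $C$ is the component of node 1. With its labels, $C$ converges in total variation to the finite broadcast tree $\mathcal T$. The variable $|C|^{-1}\log Z'_C$ is at most the average over $C$ of $\deg(i)\log K+\sqrt{hk}\,|Y_i|$, which is bounded in $L^2$. We may therefore pass to the upper limit.

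On a tree, $Z'_C$ is the likelihood ratio of the field, so $\partial_h\mathbb E\log Z'_C=\frac12\sum_{i\in C}\mathbb E|x_i|^2$. The root is uniform in its component, and the claim follows. It holds uniformly for bounded $h$, as both sides are Lipschitz.

*Interpolation.* For $\alpha\in[0,1]$, give the HySBM layers intensities $\alpha cg_d$ and the reference layer intensity $(1-\alpha)m$. Soften all layers, and put $\mathcal F(\alpha,h)=\mathrm{av}_\ell\mathcal D_\ell$. By (1), Lemma 2 and (3),
$$\partial_\alpha\mathcal F\le\mathrm{av}_\ell\,\Xi(p_\ell)+o_\epsilon(1)+o(1).$$
Define
$$\Phi(\alpha,h)=\max_{p\ge0}\{ph-(1-\alpha)\Xi(p)-p^6/48\}.$$
The maximizer $\bar p$ solves $(1-\alpha)\xi(\bar p)+\bar p^5/8=h$ and is continuous. Moreover $\partial_h\Phi=\bar p$ and $\partial_\alpha\Phi=\Xi(\bar p)$. By (4), $\int_0^hP\le\Phi(0,h)$.

Fix $\eta>0$. Since $\partial_h\mathcal F\le1$, the function $\mathcal F-\Phi-\eta\alpha$ attains its maximum over $[0,1]\times[0,\infty)$ at a point with $h\le\xi(1)+1$. At this point, convexity, (2) and maximality give, for $\delta=N^{-1/8}$ and every $\ell\le N^{3/4}$,
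$$p_\ell\le\frac{\mathcal D_\ell(h+\delta)-\mathcal D_\ell(h)}\delta\le\frac{\Phi(\alpha,h+\delta)-\Phi(\alpha,h)+O(N^{-1/4})}\delta=\bar p+o(1).$$
If $\alpha>0$, maximality also gives $\partial_\alpha\mathcal F\ge\Xi(\bar p)+\eta$. As $\Xi$ is nondecreasing, this contradicts the upper bound on $\partial_\alpha\mathcal F$ for small $\epsilon$ and large $N$.

So the maximum is at $\alpha=0$, where its value is at most $o_\epsilon(1)+o(1)$. Letting $N\to\infty$, $\epsilon\to0$ and $\eta\to0$ in this order yields
$$\limsup_N\mathcal D_0(h)\le\Phi(1,h)=\tfrac56\,8^{1/5}h^{6/5}\le 2h^{6/5}.\qquad∎$$

## Appendix C. The information in one hyperedge

### C.1 Moments

Write $M=M_d$ and $\theta=\theta_d$, and set
$$T=\sum_{i<j\le d}x_i\cdot x_j,\qquad\mu_j=\mathbb EX^j=\|\mathbb Ex^{\otimes j}\|^2\ge0,\qquad\zeta=\mathbb E|x|^4\le k^2p.$$
Expand the powers of $T$ as sums over multigraphs. Any multigraph with a vertex of degree one has zero expectation. Up to order four, the remaining ones are a repeated edge, a triangle, two doubled edges (adjacent or disjoint), a triangle with a doubled edge, and a four-cycle. Counting them gives
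$$\mathbb ET^2/M=kp^2,\qquad \mathbb ET^3/M=\mu_3+2(d-2)kp^3,$$
$$\mathbb ET^4/M=\mu_4+(d-2)(6p^2\zeta+12p\mu_3)+\tfrac32k(k+4)(d-2)(d-3)p^4 .$$

Taylor's formula reads $\Lambda(1+y)=y^2/2-y^3/6+R(y)$, where
$$R(y)=y^4\chi(y)\ge0,\qquad \chi(y)=\int_0^1\frac{z^2(1-z)}{1+zy}\,dz .$$
Consequently, for every $K$ and either sign of $\lambda$,
$$\mathcal E_d=\frac k2p^2-\frac\theta6\mu_3-\frac{\theta(d-2)k}3p^3+\frac{\mathbb ER(\theta T)}{M\theta^2}. \tag{7}$$
The function $\chi$ is decreasing, with $\chi(-1)=1/3$ and $\chi(0)=1/12$. Direct evaluation gives
$$\chi(-1/2)<1/8,\qquad\chi(-0.45)<0.116,\qquad\chi(2)>0.039,\qquad\chi(3)>0.0314 .$$

For $K\ge3$ we also have
$$\mu_4\ge\frac{3\zeta^2}{k(k+2)},\qquad \mu_3\le\frac{k-1}k\,p\,\zeta . \tag{8}$$
The first bound is Cauchy–Schwarz between $\mathbb Ex^{\otimes4}$ and the symmetrization of $I\otimes I$, whose squared norm is $k(k+2)/3$.

For the second, let $w=K^{-1}\sum_a(x\cdot v_a)^3$. By symmetry, $\mathbb Ex^{\otimes3}$ is a multiple of $K^{-1}\sum_av_a^{\otimes3}$, whose squared norm is $k(k-1)$. Hence $\mu_3=(\mathbb Ew)^2/(k(k-1))$. The skewness of $K$ real numbers is at most $(k-1)/\sqrt k$ in absolute value [25], that is, $|w|\le(k-1)|x|^3/\sqrt k$. Finally, $(\mathbb E|x|^3)^2\le kp\zeta$.

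### C.2 Proof of Lemma 3

By (7), the lemma is equivalent to
$$\frac\theta M\,\mathbb E[T^4\chi(\theta T)]\le\mathbb ER(X)+\frac{(d-2)k}3p^3+\frac{\Gamma(p)}\theta . \tag{9}$$
The left side increases with $\theta$ and the right side decreases. So (9) for one value of $\lambda$ implies it for all smaller positive values. For $d=2$ and $\lambda=1$, the left side is $\mathbb ER(X)$, which settles $d=2$.

Always $\theta T\ge-\lambda$. For $\lambda=1$ we also have $\theta T\ge-1/2$ when $K=3$, $d\ge4$, and when $K=4$, $d\ge6$. Indeed, $T\ge-\frac12\sum|x_i|^2\ge-kd/2$ proves this for $d\ge2k+1$. In the two other cases, $T$ is multilinear and so is minimized at vertices of the simplex. Four labels among three colors contain an equal pair, giving $T\ge-3$. Six labels among four colors contain two equal pairs, giving $T\ge-7$.

#### C.2.1 Four communities

Let $\chi_0$ bound $\chi(\theta T)$, and put $z=\theta\chi_0$. By (8), the left side of (9) is at most
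$$z\big[\mu_4+14(d-2)p^2\zeta+\tfrac{63}2(d-2)(d-3)p^4\big].$$
Use $\mathbb ER(X)\ge0.0314\mu_4$, $\mu_4\ge\zeta^2/5$ and $p^3\ge p^2\zeta/9$. For $z\le0.0314$, the right side of (9) minus the left is at least $a_1\zeta^2-a_2p^2\zeta+a_3p^4$, where
$$a_1=\frac{0.0314-z}5,\qquad a_2=(d-2)\Big(14z-\frac19\Big),\qquad a_3=\frac1{4\theta}-\frac{63}2(d-2)(d-3)z .$$

| $d$ | $\lambda$ | $\chi_0$ | $a_1\ge$ | $a_2\le$ | $a_3\ge$ |
|---|---|---|---|---|---|
| 3 | 0.45 | 0.116 | 0.0028 | 0.133 | 1.66 |
| 4 | 1/2 | 1/8 | 0.004 | 0.07 | 2 |
| 5 | 1/2 | 1/8 | 0.004 | 0 | 3 |
| 6 | 1 | 1/8 | 0.004 | 0.023 | 0.6 |
| $\ge7$ | 1 | 1/8 | 0.004 | 0 | 1 |

In each row the listed bounds satisfy $a_2^2\le4a_1a_3$, which proves (9).

#### C.2.2 Three communities, $d\ge4$

Take $\lambda=1$, so that $\theta=1/M\le1/6$. By (8) and $\zeta\le4p$, the left side of (9) is at most
$$\frac{\mu_4}{8M}+\frac{6(d-2)}Mp^3+\frac{9(d-2)(d-3)}{4M}p^4 .$$
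The first term is at most $\mathbb ER(X)$, because $1/48<\chi(2)$. The second is at most $2p^3\le\Gamma(p)/\theta$. The third is at most $\frac23(d-2)p^3$, because $(d-3)/M\le1/5$.

#### C.2.3 Three communities, $d=3$

For $\lambda=1$, inequality (9) becomes
$$9\,\mathbb ER(T/3)\le\mathbb ER(X)+\tfrac53p^3+\tfrac12p^4. \tag{10}$$
Let $\omega(y)=\sum_{j\ge5}y^j/(j(j-1))$, so that $\omega(1)=1/4$. Then $R(y)\le y^4/12+\omega(y_-)$, with equality for $y\le0$. Let $b_1,b_2,b_3\in[0,1]$ be the negative parts of the three products $x_i\cdot x_j$. We claim that
$$\Big(\frac{b_1+b_2+b_3}3\Big)^j\le\frac12\Big(\frac23\Big)^j\sum_ib_i^j+b_1b_2b_3\quad(j\ge5),\qquad \mathbb E\,b_1b_2b_3\le\frac29p^3. \tag{11}$$

Assume (11). The factor $\frac{27}2(\frac23)^j$ exceeds one only for $j=5,6$, by $7/9$ and $5/27$. Since $\frac7{9\cdot20}+\frac5{27\cdot30}<\frac1{20}$, summing over $j$ gives
$$9\,\mathbb E\omega((T/3)_-)\le\mathbb E[\omega(X_-)+X_-^4/20]+p^3/2 .$$
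By (8), we also have $\frac9{12}\mathbb E(T/3)^4\le\mu_4/36+p^2\zeta/3$. Pointwise,
$$X^4/36+\omega(X_-)+X_-^4/20\le R(X)-X^4/180 .$$
This is an equality for $X\le0$, and follows from $\chi(2)>1/30$ for $X\ge0$.

It remains to show that $p^2\zeta/3\le\mu_4/180+\frac76p^3+p^4/2$. Using $p^3\ge p^2\zeta/4$ and $\mu_4\ge3\zeta^2/8$, it suffices that $p^2\zeta/24\le\zeta^2/480+p^4/2$. This holds by the arithmetic–geometric mean inequality, and (10) follows.

*First claim in (11).* Order $b_1\ge b_2\ge b_3$ and drop $b_3^j$ from the right side. The left side minus the right is then convex in $b_3$, so we check $b_3=0$ and $b_3=b_2$. The first case is convexity of $y^j$. For the second, put $y=b_2/b_1$. As $b_1b_2^2\ge b_1^jy^2$, it suffices that
$$\Big(\frac{1+2y}3\Big)^j\le\max\Big\{\frac12\Big(\frac23\Big)^j,\ y^2\Big\}.$$
For $y\le1/3$ this follows from $(5/6)^j\le1/2$. On $[1/3,1]$, concavity and the endpoint values give $(1+2y)/3\le y^{2/5}$.

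*Second claim in (11).* The $x_i$ are planar, and the product vanishes unless all three angles between them are obtuse. In that case the angles sum to $2\pi$, so their absolute cosines have product at most $1/8$. Thus $b_1b_2b_3\le\frac18\prod|x_i|^2$.

Rotate $x_2$ and $x_3$ by independent uniform multiples of $2\pi/3$, which preserves their law. At most two rotations of $x_2$ are obtuse to $x_1$. For each, the directions obtuse to both form an arc shorter than $\pi/2$, which contains at most one rotation of $x_3$. Hence $\mathbb E\,b_1b_2b_3\le\frac29\cdot\frac18(2p)^3$. ∎

## Appendix D. Gaussian fields on trees

### D.1 A single node

For any prior on finitely many labels observed through a field $h$, Gaussian integration by parts gives the standard identity
$$\partial_h\mathbb E|x_i|^2=\sum_j\mathbb E\|\mathrm{Cov}(\sigma_i,\sigma_j\mid Y)\|_F^2. \tag{12}$$
Let $\phi(h)=\mathbb E|x|^2/k$ for an isolated node. Its posterior probabilities are $q_a=(1+x\cdot v_a)/K$, and its posterior covariance has the same norm as $K(\operatorname{diag}q-qq^\top)$. With $w$ as in Appendix C.1, this gives
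$$k\phi'=k+(K-4)\mathbb E|x|^2-2\mathbb Ew+\mathbb E|x|^4. \tag{13}$$

We claim that for $K\ge3$,
$$\mathbb Ew\ge\frac{k-1}k\,\mathbb E|x|^4. \tag{14}$$
Then $\phi'\le1-\phi$ for $K=3$, and $\phi'\le1-\mathbb E|x|^4/9\le1-\phi^2$ for $K=4$. Thus $\phi\le\bar\phi$, where $\bar\phi(h)=1-e^{-h}$ for $K=3$ and $\bar\phi(h)=\tanh h$ for $K=4$.

To prove (14), note that the channel is equivalent to observing $\sqrt{Kh}\,e_t$ in standard Gaussian noise on $\mathbb R^K$. So $q_a\propto W_a$, where the $W_a$ are independent mean-one lognormals under the noise law, and the true law has density $\bar W=K^{-1}\sum_aW_a$. Put $m_j=K^{-1}\sum_a(W_a-\bar W)^j$. The left side of (14) minus the right is the noise expectation of
$$\bar W^{-3}\Big(\bar Wm_3-\frac{k-1}km_2^2\Big).$$
Since $\bar W^{-3}=\frac12\int_0^\infty y^2e^{-y\bar W}dy$, it suffices to show that the bracket has nonnegative mean for independent $W_a$ with a common density proportional to
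$$z^{-1}\exp\big(-(\log z-a)^2/(2b)-yz\big),\qquad b,y>0 .$$

Let $\gamma_j$ be the cumulants of this law. The usual formulas for sample moments are
$$\mathbb E\bar Wm_3=\frac{k(k-1)}{K^2}\Big(\gamma_1\gamma_3+\frac{\gamma_4}K\Big),\qquad \mathbb Em_2^2=\frac{k^2}{K^2}\Big(\frac{k+2}k\gamma_2^2+\frac{\gamma_4}K\Big).$$
The fourth cumulants cancel, and $(k+2)/k\le2$. So we only need $\gamma_1\gamma_3\ge2\gamma_2^2$. This follows from Thorin's theorem on the lognormal law [26], but there is a direct argument.

The quadratic $f(z)=(z-\gamma_1)^2-(\gamma_3/\gamma_2)(z-\gamma_1)-\gamma_2$ is orthogonal to affine functions, and so has two positive roots. Integration by parts gives
$$2\gamma_2-\frac{\gamma_1\gamma_3}{\gamma_2}=\mathbb E[Wf'(W)]=\mathbb E\Big[f(W)\Big(\frac{\log W-a}b+yW\Big)\Big]=\frac1b\,\mathbb E[f(W)\log W].$$
Subtract from $\log$ its affine interpolant at the roots of $f$. By concavity, the difference has the sign opposite to $f$. The right side is therefore nonpositive, and (14) follows.

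### D.2 Proof of Lemma 4

For $\beta=1$ all labels on $\mathcal T$ agree. Hence
$$P=\mathbb E\phi(h|\mathcal T|)\le\bar P:=\mathbb E\bar\phi(h|\mathcal T|).$$
Both choices of $\bar\phi$ satisfy $\bar\phi(z+z')-\bar\phi(z)\le\bar\phi'(z)\bar\phi(z')$ for $z,z'\ge0$. Take independent copies $\mathcal T_i$ of $\mathcal T$, and for $0\le y\le m$ put
$$S_y=h+(m-y)\bar P+\sum_{i\le\mathrm{Poi}(y)}h|\mathcal T_i| .$$
Then
$$\frac d{dy}\mathbb E\bar\phi(S_y)=\mathbb E\big[\bar\phi(S_y+h|\mathcal T|)-\bar\phi(S_y)-\bar\phi'(S_y)\bar P\big]\le0 .$$
Since $S_m$ has the law of $h|\mathcal T|$, we get $\bar P\le\bar\phi(h+m\bar P)$. The map $z\mapsto\bar\phi^{-1}(z)-mz$ is increasing for $m\le1$. Therefore $h\ge\bar\phi^{-1}(\bar P)-m\bar P\ge\bar\phi^{-1}(P)-mP$. ∎

## Appendix E. Phase transition: complementary derivations

In E.1 and E.2 we assume $s\le1$. As in (5), it suffices to bound $\mathcal D_0(h)$ for finitely many layers, uniformly in their number.

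### E.1 Two communities

Here $\sigma_i=\pm1$. Condition the prior on $|\sum_i\sigma_i|\le N^{3/4}$. The complement has probability $o(1)$ and each labeling has divergence $O(N)$. By convexity, the original divergence exceeds the conditioned one by at most $o(N)$.

The conditioned divergence is at most the logarithm of the second moment of its likelihood ratio under pure noise. For independent $\sigma,\tau$ from the conditioned prior, and $\rho=N^{-1}\sum\sigma_i\tau_i$, that moment is
$$\mathbb E\exp\Big(\sum_er\,(\psi(\sigma_e)-1)(\psi(\tau_e)-1)+hN\rho\Big)\le\mathbb E\,e^{N(\rho^2/2+h\rho)+o(N)}.$$
Indeed, in expanding the product, identical pairs of nodes contribute $N\rho^2\sum_ds_d/2+O(1)$. All other terms contribute $o(N)$, by near balance.

Each value of $\rho$ has probability $O(e^{-N(\rho^2/2+\rho^4/12)})$. Hence
$$\limsup_N\mathcal D_0(h)\le2\max_\rho(h\rho-\rho^4/12)=O(h^{4/3}).\qquad∎$$

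### E.2 Three weakly disassortative communities

Let $\lambda<0$ be small and $b=2|\lambda|$. We apply Proposition 1 with $\beta=-1/2$, $m=4b$ and $\xi(p)=(1-b)p+p^2/8$.

Equations (7) and (8), with $\chi\le1/3$, give for every $d$
$$\mathcal E_d\le p^2+|\lambda|\mu_3/6+\lambda^2\mu_4/3+23|\lambda|p^3 .$$
Since $\Lambda(1-y)=\sum_{j\ge2}y^j/(j(j-1))$ and $\mu_j\ge0$,
$$m\,\mathbb E\Lambda(1-X/2)\ge b\,(p^2+\mu_3/12+\mu_4/48).$$
Thus (3) holds for $|\lambda|\le1/276$.

For (4), it suffices that $(1-b)P+P^2/4\le h$, which is trivial for $h\ge5/4$. Let $h\le5/4$, and let $P_{\mathcal T}$ be the analogue of $P$ for a fixed tree. By (12), $P_{\mathcal T}'(0)=\sum_j4^{-\mathrm{depth}(j)}$, whose mean is $1/(1-b)$.

By Gaussian integration by parts, each $h$-derivative introduces one sum over nodes of bounded functions of posterior samples. So $|P''_{\mathcal T}|\le C|\mathcal T|^2$ for an absolute constant $C$. For a single node, $\phi(h)\le1-e^{-h}\le h-h^2/3$. Averaging over trees,
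$$P\le\frac h{1-b}-\Big(\frac{e^{-m}}3-C\,\mathbb E\big[|\mathcal T|^2;|\mathcal T|\ge2\big]\Big)h^2 .$$
As $\lambda\to0$, the bracket tends to $1/3>1/4$. This proves (4) for $|\lambda|$ below an absolute constant $\lambda_0$. ∎

### E.3 Detection above the threshold

Keep finitely many layers, softened, so that $s>1$ still holds. Fix $\alpha_0\in(1/s,1)$. Scale the intensities by $\alpha\in[\alpha_0,1]$, write $s'=\alpha s$, and add a field $h>0$.

The neighborhood of a node converges to a hypertree in which each node has $\mathrm{Poi}(\alpha cg_dd/2)$ child hyperedges of size $d$. Within such a hyperedge, $\mathbb E[\sigma_j\mid\sigma_i]=\theta_d\sigma_i$. Let $S$ be the sum of $Y_j/\sqrt h$ over nodes at depth $n$, each weighted by the product of the $\theta_d$ along its path. Sorting pairs of paths by the depth at which they separate gives the classical KS estimates
$$\mathbb E[S\cdot\sigma_{\rm root}]=ks'^n,\qquad\mathbb E|S|^2\le2k\sum_{j=0}^ns'^{2n-j}+ks'^n/h .$$
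By Cauchy–Schwarz and $n\to\infty$, we get $\liminf_Np_0\ge(s'-1)/(2s')$ for every $h>0$.

Now $p_\ell\ge p_0$, and $\Lambda(1+y)\ge y^2/(2K)$ on $[-1,k]$. Hence (1) and Lemma 2 give $\partial_\alpha\,\mathrm{av}_\ell\mathcal D_\ell\ge sp_0^2/(2K)-o(1)$. Integrating over $\alpha$ bounds $\liminf_N\mathcal D_0(h)$ below by a positive constant, uniformly in $h>0$ and in small softening. Since $\mathcal D_0(0)\ge\mathcal D_0(h)-h$, Lemma 1(b) applies. This completes the proof of Theorem 1. ∎

### E.4 Proof of Theorem 2

Suppose finitely many layers satisfy $\sum_ds_d\mathcal E_d\ge k\,\Xi(p)$ for all symmetric laws, where $\Xi(p)=ap^2/2+bp^3/3$ and $a,b\ge0$. Fix $p_*>0$. Scale the intensities by $\alpha\in[0,1]$ and use the field $(1-\alpha)\Xi'(p_*)$. By (1), Lemma 2 and convexity of $\Xi$, up to vanishing softening errors,
$$\frac d{d\alpha}\mathrm{av}_\ell\mathcal D_\ell\ge\mathrm{av}_\ell\big[\Xi(p_\ell)-\Xi'(p_*)p_\ell\big]-o(1)\ge\Xi(p_*)-p_*\Xi'(p_*)-o(1).$$
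At $\alpha=0$ the nodes are independent. Therefore
$$\liminf_N\mathcal D_0(0)\ge\int_0^{\Xi'(p_*)}\phi+\Xi(p_*)-p_*\Xi'(p_*). \tag{15}$$

In the scalar channel $|x|\le C\sqrt h\,|Y|$, so (13) gives $\phi(h)=h+(K-4)h^2/2+o(h^2)$. For $a=1$, the right side of (15) is then
$$\frac{K-4+2b}6\,p_*^3+o(p_*^3).$$
If $K-4+2b>0$, fix $p_*$ for which this is positive. By continuity, the right side of (15) stays positive for all coefficients close to $(1,b)$.

For $\lambda<0$, equation (7) allows $a=\sum_ds_d$ and $b=\sum_ds_d|\theta_d|(d-2)$, because $\mu_3\ge0$ and $R\ge0$. At $s=1$, the sums over all sizes satisfy $K-4+2b>0$ in both cases of the theorem. Truncating at a large size and lowering $c$ slightly preserves positivity.

For $\lambda>0$ and $K\ge5$, use $\theta_dT\le k\lambda$ and $R\ge0$ to get $\mathcal E_d\ge(1-k\lambda/3)kp^2/2$. We may then take $a=(1-k\lambda/3)\sum_ds_d$ and $b=0$. These coefficients are close enough to $(1,0)$ if $\lambda$ is at most a suitable $\lambda_1(K)$, the truncation is large, and $s$ is close to one.

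In both cases $\liminf_N\mathcal D_0(0)>0$ at some $s<1$. By (1), the same holds at every larger $c$, and Lemma 1(b) completes the proof. ∎
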